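# A short proof that Rao–Blackwellization reduces variance in stationary data augmentation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a stationary two-component Gibbs sampler and a square integrable function of one component, Liu, Wong & Kong (1994) showed that the variance of the mixture estimator never exceeds that of the empirical estimator, whatever the length of the run. We prove their theorem by a single summation, which shows that the mixture estimator is nonnegatively correlated with the empirical estimator minus itself. No induction, operator theory, or positivity or monotonicity of autocovariances is used. The same lines prove their theorem on weighted combinations, and they lead to an expression for the gain as a sum of variances. That expression remains valid for a stationary Gibbs sampler with any number of components and any deterministic scan, provided that both averages are taken over every update.

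*Some key words*: Data augmentation; Gibbs sampler; Interleaving Markov property; Mixture estimator; Rao–Blackwellization.

## 1. INTRODUCTION

Data augmentation (Tanner & Wong, 1987) explores a joint distribution $\pi(x,y)$ by drawing $y_k$ from $\pi(y\mid x_k)$ and then $x_{k+1}$ from $\pi(x\mid y_k)$. From a run of length $n$, the mean of a scalar function $t(x)$ can be estimated by either of

$$
\hat\mu=\frac1n\sum_{k=1}^n t(x_k),\qquad \tilde\mu=\frac1n\sum_{k=1}^n E_\pi\{t(x)\mid y_k\},
$$

known as the empirical and the mixture estimator. Gelfand & Smith (1990) recommended the second on the strength of the Rao–Blackwell theorem, which applies when the pairs $(x_k,y_k)$ are independent. Within one chain they are dependent, and for general Markov chains conditioning can increase the variance (Geyer, 1995). The main result of Liu, Wong & Kong (1994, Theorem 4·1) is that, for data augmentation in stationarity,

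$$
\operatorname{var}(\tilde\mu)\le \operatorname{var}(\hat\mu)\qquad(n=1,2,\ldots),\tag{1}
$$

and that the difference is linear in the autocovariances of $t(x_k)$ at lags $0,\ldots,n$. Earlier work on this comparison is of two kinds.

*Comparisons lag by lag.* Liu et al. first show that conditioning shifts the autocovariance sequence by one lag. An induction, run on the two marginal chains together, then represents each autocovariance as the variance of an iterated conditional expectation. The sequence is therefore decreasing, and (1) follows by expanding both variances and comparing corresponding terms. This is also the route described by Liu (2001), Robert & Casella (2004) and Robert & Roberts (2021). One can replace the induction by the spectral representation of the autocovariances of a reversible chain, as found in Geyer (1992). That variant needs the spectral theorem and a check that the marginal transition operator is self-adjoint and positive, and it retains the shift and the comparison of terms.

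*Asymptotic comparisons.* McKeague & Wefelmeyer (2000) and Azaïs, Henry & Péchoux (2026) compare limiting variances when a function is replaced by its conditional expectation one or more steps ahead. Berg, Zhu & Clayton (2019) obtain the limiting gain for Gibbs samplers with a periodic scan, including data augmentation, under irreducibility and drift conditions. Their calculation, like that of Dellaportas & Kontoyiannis (2012), rests on a cancellation in the solution of a Poisson equation. These results do not give (1) for finite $n$.

We show that the monotonicity of the autocovariances, on which the known proofs of (1) turn, can be left out altogether. If the covariances are summed before they are compared, all but two cancel, and what remains is half a variance. The cancellation is a finite-sample relative of the one just mentioned. The covariance relations that we sum appear in Lemma 4·1 of Liu et al., who apply them only after (1) has been proved, and in conjunction with monotonicity. We derive them afresh from the Markov property.

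Section 2 records the one fact about the sampler that is needed. Section 3 proves (1) and recovers the theorem of Liu et al. in its full generality. Section 4 treats general scans, and §5 gives an example in which the summation succeeds although comparison of terms fails. The separate results of Liu et al. on collapsing and grouping are not considered here.

## 2. PRELIMINARIES

We assume that the conditional distributions of $\pi$ exist, as they do when $\pi$ has a density, and that $x_1$ is drawn from its marginal distribution under $\pi$. The draws, listed in the order in which they are made,

$$
x_1,\ y_1,\ x_2,\ y_2,\ \ldots,
$$

form a Markov sequence in which each of the pairs $(x_k,y_k)$ and $(x_{k+1},y_k)$ has distribution $\pi$. For a function $t$ with $\operatorname{var}_\pi\{t(x)\}<\infty$, write

$$
t_k=t(x_k),\qquad s_k=E_\pi\{t(x)\mid y_k\},\qquad T=\sum_{k=1}^n t_k=n\hat\mu,\qquad S=\sum_{k=1}^n s_k=n\tilde\mu .
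$$

**LEMMA 2·1.** *Let $U$ be a square integrable function of $y_k$ and later draws, and $V$ a square integrable function of $y_k$ and earlier draws. Then*

$$
\operatorname{cov}(t_k,U)=\operatorname{cov}(s_k,U),\qquad \operatorname{cov}(t_{k+1},V)=\operatorname{cov}(s_k,V).
$$

*Proof.* Given $y_k$, the earlier and the later draws are independent. Hence $E(t_k\mid y_k,U)=E(t_k\mid y_k)=s_k$ and $E(t_{k+1}\mid y_k,V)=E(t_{k+1}\mid y_k)=s_k$. □

Thus $t_k-s_k$ and $t_{k+1}-s_k$ are backward and forward martingale differences. The joint use of such differences for reversible processes is familiar from Lyons & Zheng (1988), but no martingale theory is required below.

## 3. COMPARISON OF THE TWO ESTIMATORS

### 3·1. *The inequality*

The following statement contains both (1) and the result on weighted combinations (Liu et al., 1994, Theorem 4·2).

**THEOREM 3·1.** *For stationary data augmentation with $\operatorname{var}_\pi\{t(x)\}<\infty$, and for every $n\ge1$ and $w\ge0$,*

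$$
\operatorname{var}\{w\hat\mu+(1-w)\tilde\mu\}\ge\operatorname{var}(\tilde\mu).
$$

*In particular, $\operatorname{var}(\hat\mu)\ge\operatorname{var}(\tilde\mu)$.*

*Proof.* Fix $j\le n$. By Lemma 2·1, in a covariance with $s_j$ we may replace $t_k$ by $s_k$ when $k\le j$, and by $s_{k-1}$ when $k>j$. These replacements turn $T$ into

$$
(s_1+\cdots+s_j)+(s_j+\cdots+s_{n-1})=S+s_j-s_n .
$$

Since $s_j$ and $s_n$ have the same variance, it follows that

$$
\operatorname{cov}(T-S,s_j)=\operatorname{cov}(s_j-s_n,s_j)=\tfrac12\operatorname{var}(s_j-s_n)\ge0.\tag{2}
$$

Summing over $j$ gives $\operatorname{cov}(T-S,S)\ge0$, and so

$$
\operatorname{var}\{S+w(T-S)\}=\operatorname{var}(S)+2w\operatorname{cov}(T-S,S)+w^2\operatorname{var}(T-S)\ge\operatorname{var}(S).\tag{3}
$$

□

In words, each $t_k$ is moved half a step towards $y_j$. This reproduces the mixture sum, except that $s_j$ occurs once more and $s_n$ once less.

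### 3·2. *The size of the gain*

Let $c_m=\operatorname{cov}(t_1,t_{1+m})$. Keeping the two terms discarded in (3) gives the remaining assertion of Liu et al.

**COROLLARY 3·1.** *Under the conditions of Theorem 3·1,*

$$
n^2\{\operatorname{var}(\hat\mu)-\operatorname{var}(\tilde\mu)\}
=n\operatorname{var}(t_n-s_n)+\sum_{j=1}^n\operatorname{var}(s_j-s_n)
=\sum_{m=1}^n(c_0+c_1-2c_m).\tag{4}
$$

*The gain is zero if and only if $t(x)=E_\pi\{t(x)\mid y\}$ almost surely under $\pi$.*

*Proof.* By Lemma 2·1, $t_k-s_k$ is uncorrelated with $s_k$ and with $t_l-s_l$ for $l>k$. Therefore

$$
\operatorname{var}(T-S)=\sum_{k=1}^n\operatorname{var}(t_k-s_k),\qquad
\operatorname{var}(t_k-s_k)=\operatorname{var}(t_k)-\operatorname{var}(s_k).\tag{5}
$$

Substituting (2) and (5) in (3), with $w=1$, gives the first equality in (4).

For $j\le k$, the two parts of Lemma 2·1 give the one-lag delay of Liu et al.,

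$$
\operatorname{cov}(s_j,s_k)=\operatorname{cov}(t_j,s_k)=\operatorname{cov}(t_j,t_{k+1})=c_{k-j+1}.
$$

Hence $\operatorname{var}(t_n-s_n)=c_0-c_1$ and $\operatorname{var}(s_j-s_n)=2(c_1-c_{n-j+1})$, which gives the second equality.

Finally, a zero gain forces $t_n=s_n$ almost surely, by (4). Conversely, that condition implies $T=S$. □

### 3·3. *Interleaved chains*

Liu et al. state their theorem for any two stationary Markov chains $\{x_k\}$ and $\{y_k\}$ with the interleaving Markov property. This means that, for every $k$:

(a) given $y_k$, the variables $x_k$ and $x_{k+1}$ are independent;

(b) given $x_{k+1}$, the variables $y_k$ and $y_{k+1}$ are independent;

(c) the pairs $(x_k,y_k)$ and $(x_{k+1},y_k)$ have a common distribution $\pi$, not depending on $k$.

The definition does not ask that the alternating sequence be Markov, but this causes no difficulty.

**COROLLARY 3·2.** *If two stationary Markov chains have the interleaving Markov property and $\operatorname{var}_\pi\{t(x)\}<\infty$, then (1) and (4) hold for every $n$.*

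*Proof.* Conditions (a)–(c) show that $(x_k,x_{k+1})$ and $(y_k,y_{k+1})$ have the same distributions as in data augmentation for $\pi$. The law of a Markov chain is determined by the laws of its consecutive pairs, so each chain separately has the same law as in data augmentation. Every variance and covariance in (1) and (4) depends only on the law of one chain or on $\pi$. □

*Note.* Inequality (1) also holds when $t$ is integrable with infinite variance, because then $\operatorname{var}(T)=\infty$. As above, it suffices to check this for data augmentation. If $T$ is square integrable, so is $t_1-s_1=T-E(T\mid y_1,x_2,y_2,\ldots)$. All the differences $t_k-s_k$ and $t_{k+1}-s_k$ have the distribution of $t_1-s_1$. Hence each $t_k-t_1$ is square integrable, and therefore so is $nt_1=T-\sum_k(t_k-t_1)$.

## 4. GENERAL SCANS

Lemma 2·1 does not require the same conditional distributions to be used at every step. Let $X$ have any number of components and distribution $\pi$, and draw $X_1$ from $\pi$. At step $k$, hold a prescribed subset of the components of $X_k$ fixed, call their values $y_k$, and obtain $X_{k+1}$ by redrawing the others from their conditional distribution under $\pi$. The subsets may follow any deterministic order. Put $t_k=t(X_k)$ and $s_k=E(t_k\mid y_k)$, and define $T$ and $S$ as before, so that each sum has one term for every update.

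**THEOREM 4·1.** *For this sampler started from $\pi$, any function $t$ of the whole vector with $\operatorname{var}_\pi(t)<\infty$, and every $n\ge1$,*

$$
\operatorname{var}(T)-\operatorname{var}(S)=n\operatorname{var}(t_n-s_n)+\sum_{j=1}^n\operatorname{var}(s_j-s_n)\ge0.\tag{6}
$$

*Proof.* The sequence $X_1,y_1,X_2,y_2,\ldots$ is Markov, and $(X_k,y_k)$ has the same distribution as $(X_{k+1},y_k)$. Lemma 2·1 therefore holds, and with it (5) and the first equality in (2). Writing $v=\operatorname{var}_\pi(t)$, we obtain

$$
\begin{aligned}
\operatorname{var}(T)-\operatorname{var}(S)&=\operatorname{var}(T-S)+2\operatorname{cov}(T-S,S)\\
&=\sum_{j=1}^n\{v-\operatorname{var}(s_j)+2\operatorname{cov}(s_j-s_n,s_j)\}\\
&=\sum_{j=1}^n\{v-\operatorname{var}(s_n)+\operatorname{var}(s_j-s_n)\}.
\end{aligned}
$$

By (5), $v-\operatorname{var}(s_n)=\operatorname{var}(t_n-s_n)$. □

The corresponding comparison of limiting variances, for periodic scans, is due to Berg et al. (2019, Corollary 2). They allow an arbitrary starting distribution and assume irreducibility and geometric drift. Theorem 4·1 requires a stationary start, but it is exact for each $n$ and needs no ergodicity. It does not conflict with Example 2 of Liu et al., where a function of both components is conditioned only once in each sweep and the variance can increase.

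## 5. AN EXAMPLE

The bivariate normal family used in that example also shows that our argument is not a disguised comparison of terms. Let $X=(x,y)$ have zero means, unit variances and correlation $\tfrac12$, and take $t(X)=x-\tfrac14y$ and $n=2$. Hold $y$ fixed at the first step, so that $X_1=(x,y)$ and $X_2=(x',y)$, and hold $x'$ fixed at the second. Then $s_1=\tfrac14y$ and $s_2=\tfrac78x'$, so

$$
\operatorname{cov}(s_1,s_2)=\tfrac7{64}>\tfrac4{64}=\operatorname{cov}(t_1,t_2).
$$

Conditioning has increased the covariance between successive terms, and the expansions of $\operatorname{var}(S)$ and $\operatorname{var}(T)$ are not ordered term by term. Nevertheless $\operatorname{var}(T)=112/64$ and $\operatorname{var}(S)=67/64$. Their difference agrees with (6), whose right-hand side is

$$
2\operatorname{var}(t_2-s_2)+\operatorname{var}(s_1-s_2)=\tfrac6{64}+\tfrac{39}{64}=\tfrac{45}{64}.
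$$
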